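# Component elimination in variational approximation for mixtures of linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational algorithms for mixtures are known to discard components, and this property is widely used to choose the number of clusters. We show that in mixtures of mixed models it is a deterministic consequence of treating cluster labels and random effects as independent. At every local maximum of the variational lower bound, and for every data set, the number of distinct components is bounded by a covering number that does not involve the sample size. Under hierarchical centering the bound is of order $(R/\ell)^p$, where $R$ is the range of the fitted unit effects, $\ell$ is their posterior standard deviation and $p$ is their dimension. It holds for arbitrary designs and response distributions. For balanced linear models under any partial centering, the bound is governed by the matrix that gives the rate of convergence of the variational algorithm and of the Gibbs sampler. The number of fitted components can therefore stay bounded under misspecification when BIC diverges, and it can stay below the true number however much data are collected. An example shows that the covering bound is attained up to a constant, and that the number of components selected depends strongly on the parametrization.

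## 1 Introduction

Mixtures of linear mixed models (MLMMs) are used to cluster units on which repeated measurements are taken. Tan and Nott (2014) fitted them with a greedy variational algorithm, which splits components and relies on the variational updates to remove those that are not needed. They also showed that, for Gaussian targets, the variational algorithm converges at the same rate as the Gibbs sampler. They used hierarchical centering to improve this rate and saw no clear effect on the number of components returned.

We ask what limits that number, and find that it is tied to the rate of convergence. There are four results. First, we bound the number of distinct components at every local maximum of the lower bound, in any dimension and with no assumption on how the data were generated. Second, for balanced designs we express the bound through the matrix rate of convergence. Third, we show that the number of components stays bounded as the sample grows when the component means are bounded and the data have exponential moments. Fourth, we give a matching lower bound. In that example, three parametrizations of one model give a bounded number of components, a number that grows as a power of the number of replicates per unit, and a number that diverges with the sample size.

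Component elimination was observed by Attias (1999) and Corduneanu and Bishop (2001), and used for model selection by McGrory and Titterington (2007). MacKay (2001) and Turner and Sahani (2011) showed by examples that a factorized approximation can prune a model or bias its parameters. The existing theory for mixtures is asymptotic. Watanabe and Watanabe (2006) and Wang and Yang (2024) studied the optimized lower bound when the data come from a finite mixture, and the latter proved consistency of the selected order. In those papers the label is the only latent variable attached to a unit, and redundant components are removed by a penalty of order $\log n$. The mechanism studied here is of order $n$ and does not come from the prior.

For the exact likelihood, the nonparametric maximum likelihood estimate of a mixing distribution needs at most $n$ atoms (Lindsay, 1983). For univariate normal location mixtures, Polyanskiy and Wu (2020) bounded the number of atoms in terms of the range of the data by counting zeros of an analytic function. In higher dimensions the support is finite (Améndola and Rodriguez, 2026), but the range no longer bounds its size, as Section 7 illustrates. When the true mixing distribution has infinite support, the order selected by penalized likelihood diverges (Leroux, 1992). Cai *et al.* (2021) proved a similar divergence for the posterior under misspecification. We know of no earlier bound for multivariate variational mixtures that is free of $n$ and holds at all local maxima.

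Hierarchical centering is due to Gelfand *et al.* (1995). Partial centering is reviewed by Papaspiliopoulos *et al.* (2007) and was applied to variational methods by Tan and Nott (2013). Sahu and Roberts (1999) identified the common Gaussian rate of the EM algorithm and the Gibbs sampler, and Caprio *et al.* (2026) give contraction results for coordinate ascent beyond Gaussian targets. The closest work in spirit is that of Goplerud *et al.* (2025), who relate the rate of convergence to the underestimation of posterior variance in mixed models.

Our proof borrows two ideas. Bounding the dimension of a function space through a reverse Poincaré inequality and a trace argument comes from the study of harmonic functions (Colding and Minicozzi, 1997; Li, 1997). Lemma 3 is a simple version of classical inequalities for nearly self-adjoint operators (Gohberg and Krein, 1970; Kahan, 1975). The new observations are that variational optimality implies a reverse Poincaré inequality, and that this inequality limits the dimension even for an empirical measure, which satisfies no Poincaré inequality.

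Section 2 describes the model and Section 3 the approximation. Section 4 proves the main bound, and Section 5 relates it to centering and the rate of convergence. Section 6 treats large samples, Section 7 gives the example and Section 8 concludes.

## 2 Mixtures of linear mixed models

Unit $i=1,\dots,n$ has a response $y_i$ and a label $z_i\in\{1,\dots,k\}$, with $P(z_i=j)=\pi_j$. Given $z_i=j$,

$$y_i=X_i\beta_j+W_ia_i+\epsilon_i,\qquad a_i\sim N(0,\Sigma_a),\qquad \epsilon_i\sim N(0,\Sigma_i),$$

where $\beta_j\in\mathbb R^p$ and the $a_i$ and $\epsilon_i$ are independent. A cluster-specific random effect with design $X_i$ can be absorbed into $\beta_j$.

A parametrization is a choice of a matrix $\Omega$ defining the latent variable $\alpha_i=a_i+\Omega\beta_{z_i}$. The noncentered parametrization has $\Omega=0$. When $X_i=W_i$, the centered parametrization has $\Omega=I$. The likelihood does not depend on $\Omega$.

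## 3 Variational approximation

As in Tan and Nott (2014), the approximation contains the factors $\prod_i q(z_i)q(\alpha_i)$, together with factors for the $\beta_j$ and for any unknown variances. We call the latter the global factors. The weights $\pi_j$ are chosen to maximize the lower bound, as in Corduneanu and Bishop (2001). Write $q_{ij}=q(z_i=j)$ and $\mu_j=E_q\beta_j$.

Our main result uses only the following structure. After averaging over the global factors,

$$E\log p(y_i,\alpha_i\mid z_i=j)=c_j+T_j^Ts_i(\alpha_i)+\log\nu_i(\alpha_i).\tag{1}$$

Here $T_j\in\mathbb R^d$, and the statistic $s_i$ and the function $\nu_i$ may depend on the data of unit $i$. There are two main cases.

**(A) Centered models.** With $\Sigma_a=\sigma^2I$, take $s_i(\alpha)=\alpha$ and $T_j=\mu_j/\sigma^2$. The density of $y_i$ given $\alpha_i$ enters only through $\nu_i$. The designs may therefore be arbitrary, and the responses need not be normal or linear in $\alpha_i$. If $\sigma^2$ is unknown, $1/\sigma^2$ stands for its variational mean. Component-specific variances $\sigma_j^2$ are covered by taking $s_i(\alpha)=(\alpha,|\alpha|^2)$ and $d=p+1$.

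**(B) Balanced linear models.** Suppose $X_i,W_i,\Sigma_i$ do not depend on $i$, and let $\Omega$ be arbitrary. Then $\log p(y_i,\alpha\mid\beta)$ is, up to a constant,

$$-\tfrac12\beta^TH_{11}\beta-\beta^TH_{12}\alpha-\tfrac12\alpha^TH_{22}\alpha+\beta^Tr_{1i}+\alpha^Tr_{2i}.\tag{2}$$

So (1) holds with $T_j=\mu_j$ and $s_i(\alpha)=r_{1i}-H_{12}\alpha$.

We take $q(\alpha_i)\propto\exp\{\gamma_i^Ts_i(\alpha_i)\}\nu_i(\alpha_i)$, with $\gamma_i$ in the interior of the natural parameter space. The unrestricted coordinate ascent update has this form. Put

$$x_i=E_qs_i(\alpha_i),\qquad S_i=\operatorname{Cov}_qs_i(\alpha_i),\qquad t_i=\sum_jq_{ij}T_j.$$

With the global factors held fixed, the lower bound is, up to a constant,

$$L=\sum_{i=1}^n\Big[\sum_jq_{ij}\{\log\pi_j+c_j+T_j^Tx_i-\log q_{ij}\}-E_q\log\frac{q(\alpha_i)}{\nu_i(\alpha_i)}\Big].\tag{3}$$

Components with zero weight are deleted throughout. By a *local maximum* we mean a local maximum of (3) in $(\pi_j,q_{ij},\gamma_i)$. Every local maximum of the full lower bound is one, whatever the priors on the $\beta_j$ and the variances. If the $S_i$ are nonsingular, then at such a point

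$$q_{ij}=\frac{\pi_j\exp(c_j+T_j^Tx_i)}{\sum_l\pi_l\exp(c_l+T_l^Tx_i)}>0,\qquad\gamma_i=t_i.\tag{4}$$

We write $K$ for the number of distinct vectors $T_j$, so that coincident components are counted once.

## 4 Component elimination

**Theorem 1.** *Consider a local maximum at which $S_i\succeq S$ for all $i$, where $S$ is positive definite. Suppose the points*

$$\xi_i=S^{-1/2}x_i+S^{1/2}t_i,\qquad i=1,\dots,n,$$

*can be covered by $N$ balls of radius one. Then $K\le C_dN$, where $C_d$ depends only on $d$.*

The proof needs three lemmas. For $h\in\mathbb R^k$, define

$$u_i(h)=\sum_jq_{ij}h_j,\qquad g_i(h)=\sum_jq_{ij}h_j(T_j-t_i).$$

By (4), $g_i(h)$ is the gradient of $u_i(h)$ with respect to $x_i$. The first lemma is thus a reverse Poincaré inequality on the span of the membership probabilities.

**Lemma 1.** *At a local maximum with nonsingular $S_i$, every $h$ satisfies*

$$\sum_ig_i(h)^TS_i\,g_i(h)\le\sum_iu_i(h)^2.$$

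*Proof.* Write $u_i,g_i$ for $u_i(h),g_i(h)$, and let $\bar h=\sum_j\pi_jh_j$. Replace $\pi_j$ by $\pi_j(1+\varepsilon h_j)/(1+\varepsilon\bar h)$ and $\gamma_i$ by $t_i+\varepsilon g_i$, and reoptimize the $q_{ij}$. Then $x_i$ changes by $\Delta_i=\varepsilon S_ig_i+O(\varepsilon^2)$, and $E_q\log(q/\nu_i)$ changes by $t_i^T\Delta_i+\frac12\varepsilon^2g_i^TS_ig_i+O(\varepsilon^3)$. The change in $L$ is

$$\sum_i\Big[\log\sum_jq_{ij}(1+\varepsilon h_j)e^{(T_j-t_i)^T\Delta_i}-\frac{\varepsilon^2}2g_i^TS_ig_i\Big]-n\log(1+\varepsilon\bar h)+O(\varepsilon^3).$$

Since $e^v\ge1+v$ and $\sum_jq_{ij}(T_j-t_i)=0$, the inner sum is at least $1+\varepsilon u_i+\varepsilon g_i^T\Delta_i$ for small $\varepsilon$. The change in $L$ is therefore at least

$$\varepsilon\Big(\sum_iu_i-n\bar h\Big)+\frac{\varepsilon^2}2\Big(\sum_ig_i^TS_ig_i-\sum_iu_i^2+n\bar h^2\Big)+O(\varepsilon^3).$$

This cannot be positive for small $\varepsilon$ of either sign. Hence the linear coefficient vanishes and the quadratic coefficient is not positive. ∎

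For the rest of the proof, replace $s_i$ by $S^{-1/2}s_i$ and $T_j$ by $S^{1/2}T_j$, so that $S=I$. Lemma 1 gives

$$\sum_i|g_i(h)|^2\le\sum_iu_i(h)^2.\tag{5}$$

Let $J$ be a set of $m$ components with distinct $T_j$, and identify $\mathbb R^J$ with the vectors supported on $J$. Fix $T_0\in\mathbb R^d$. For $l=1,\dots,d$, let $A_l$ be the operator on $\mathbb R^J$ that multiplies $h_j$ by $(T_j-T_0)_l$. These operators commute, and

$$u_i(A_lh)=(t_i-T_0)_l\,u_i(h)+g_{il}(h).\tag{6}$$

For $v\in\mathbb R^d$ we write $v\cdot A=\sum_lv_lA_l$.

**Lemma 2.** *The form $\langle h,h'\rangle=\sum_iu_i(h)u_i(h')$ is an inner product on $\mathbb R^J$. Define $e_i$ by $\langle e_i,h\rangle=u_i(h)$. Then every subspace $U$ satisfies*

$$\sum_i\operatorname{dist}(e_i,U)^2=m-\dim U.\tag{7}$$

*Moreover, for each $x\in\mathbb R^d$, the vectors $\exp\{(x-x_i)\cdot A\}^*e_i$, $i=1,\dots,n$, lie on one line through the origin.*

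*Proof.* Suppose $u_i(h)=0$ for all $i$. By (5) and (6), the same holds for $A_lh$, and hence for any polynomial in the $A_l$ applied to $h$. As the $T_j$ are distinct, such polynomials include the coordinate projections. Thus $q_{ij}h_j=0$ for all $i$ and $j$, and $h=0$.

By definition $\sum_ie_i\otimes e_i$ is the identity. The left side of (7) is therefore the trace of the projection onto $U^\perp$.

Finally, by (4), $u_i(\exp\{(x-x_i)\cdot A\}h)$ is a multiple of $\sum_{j\in J}\pi_j\exp(c_j+T_j^Tx)h_j$, with a multiplier that does not depend on $h$. ∎

All norms and adjoints on $\mathbb R^J$ refer to this inner product. Let $|B|_r=\{m^{-1}\operatorname{tr}(B^*B)^{r/2}\}^{1/r}$ denote the normalized Schatten norm.

**Lemma 3.** *Suppose $A$ has real eigenvalues in $[-\frac12,\frac12]$ and $\|A-P\|\le1$ for a self-adjoint $P$. Then $|A|_r\le3r$ for every even $r\ge2$.*

*Proof.* Put $\lambda=|P|_r$. Expanding $A^r=\{P+(A-P)\}^r$ and applying Hölder's inequality to each term gives

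$$2^{-r}\ge m^{-1}\operatorname{tr}A^r\ge\lambda^r-\{(\lambda+1)^r-\lambda^r\}.$$

Thus $2\lambda^r\le(\lambda+\frac32)^r$, so $\lambda\le\frac32(2^{1/r}-1)^{-1}\le3r/(2\log2)$. It follows that $|A|_r\le\lambda+1\le3r$. ∎

*Proof of Theorem 1.* Choose one component for each distinct $T_j$, and partition $\mathbb R^d$ into unit cubes. Fix a cube with centre $T_0$. Let $J$ consist of the $m\ge1$ chosen components whose $T_j$ lies in it. We bound $m$ and then sum over the cubes.

*Step 1: the operators $A_l$ are nearly self-adjoint.* Let $P_l=\sum_i(t_i-T_0)_l\,e_i\otimes e_i$. By (6),

$$\langle(A_l-P_l)h,h'\rangle=\sum_ig_{il}(h)u_i(h'),$$

so (5) gives $\|A_l-P_l\|\le1$. The eigenvalues of $A_l$ lie in $[-\frac12,\frac12]$. By Lemma 3 and Hölder's inequality, for every $r\ge1$,

$$|A_{l_1}\cdots A_{l_r}|_2\le\prod_{a=1}^r|A_{l_a}|_{2r}\le(6r)^r.\tag{8}$$

*Step 2: distant units contribute little.* Apply (6) to an orthonormal basis, and use the triangle inequality over units, coordinates and basis vectors. With (5) and (8), this gives

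$$\Big(\sum_i|t_i-T_0|^2\|e_i\|^2\Big)^{1/2}\le6\sqrt{dm}+\sqrt m\le7\sqrt{dm}.$$

Call unit $i$ *near* if $|t_i-T_0|\le14\sqrt d$. The sum of $\|e_i\|^2$ over the other units is at most $m/4$.

*Step 3: units with similar $x_i$ have nearly parallel $e_i$.* Partition the space of $x$ into cubic cells of side $1/(25d)$. Let $v_i$ be the vector from $x_i$ to the centre of its cell, so that $|v_i|_\infty\le1/(50d)$. Let $U$ be spanned by the vectors $\exp(v_i\cdot A)^*e_i$ for near units. By Lemma 2, $\dim U$ is at most the number of cells that contain a near unit. For such a unit,

$$\operatorname{dist}(e_i,U)\le\sum_{r\ge1}\frac{(50d)^{-r}}{r!}\sum_{l_1,\dots,l_r}\|(A_{l_1}\cdots A_{l_r})^*e_i\|.$$

Every operator $B$ satisfies $\sum_i\|B^*e_i\|^2=m|B|_2^2$. Minkowski's inequality, (8) and $r^r/r!\le e^r$ now give

$$\Big(\sum_{i\text{ near}}\operatorname{dist}(e_i,U)^2\Big)^{1/2}\le\sqrt m\sum_{r\ge1}\Big(\frac{6e}{50}\Big)^r\le\frac{\sqrt m}2.$$

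Combining this with Step 2 and (7) gives $m-\dim U\le m/2$. Hence $m\le2\dim U$.

*Step 4: counting.* It follows that $K$ is at most twice the number of pairs consisting of a cube and a cell that contains a unit near that cube. By (4), $t_i$ is the gradient at $x_i$ of the convex function $\log\sum_j\pi_j\exp(c_j+T_j^Tx)$. Hence $(x_i-x_{i'})^T(t_i-t_{i'})\ge0$, and

$$|x_i-x_{i'}|^2+|t_i-t_{i'}|^2\le|\xi_i-\xi_{i'}|^2.$$

The units belonging to one of the $N$ balls therefore occupy at most $(52d)^d$ cells, and they are near at most $(33\sqrt d)^d$ cubes. The theorem follows with $C_d=2(1716\,d^{3/2})^d$. ∎

The weights may also follow a multinomial logistic regression with free intercepts. The term $n\log(1+\varepsilon\bar h)$ in Lemma 1 then becomes a sum $\sum_i\log(1+\varepsilon\bar h_i)$, and the lemma is unchanged. If the covariates take finitely many values, cells are formed separately for each value. Theorem 1 then holds with $N$ replaced by the sum of the covering numbers over these values.

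## 5 Hierarchical centering and the rate of convergence

For centered models, the relevant scale is the uncertainty about the effect of a single unit.

**Corollary 1.** *Consider case (A) with a common $\sigma^2$, arbitrary designs and an arbitrary response distribution. Suppose that, at a local maximum, all $E_q\alpha_i$ and $\mu_j$ have norm at most $R$, and $\operatorname{Cov}_q\alpha_i\succeq\ell^2I$ with $0<\ell\le\sigma$. Then*

$$K\le C_p(1+4R/\ell)^p.$$

*Proof.* With $S=\ell^2I$ we have $|\xi_i|\le R/\ell+\ell R/\sigma^2\le2R/\ell$. A ball of that radius is covered by $(1+4R/\ell)^p$ unit balls. ∎

Under a spherical normal prior centered at zero, the update for $\mu_j$ is a shrunken average of the $E_q\alpha_i$, so the condition on $\mu_j$ is automatic. For normal responses, $\operatorname{Cov}_q\alpha_i=(\sigma^{-2}I+X_i^T\Sigma_i^{-1}X_i)^{-1}$. For given variances and range, the bound is raised by taking more measurements on each unit, but not by observing more units.

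Now consider case (B). Here $S_i=S=H_{12}H_{22}^{-1}H_{21}$ for every unit. Integrating $\alpha$ out of (2) shows that $\mathcal I=H_{11}-S$ is the Fisher information for $\beta$ from one unit, which we assume nonsingular. It also shows that $r_{1i}-H_{12}H_{22}^{-1}r_{2i}=\mathcal I\hat\beta_i$, where $\hat\beta_i$ is the generalized least squares estimate from unit $i$. Neither $\mathcal I$ nor $\hat\beta_i$ depends on $\Omega$. Under $q(\alpha_i)$,

$$s_i(\alpha_i)\sim N(\mathcal I\hat\beta_i+S\gamma_i,\;S).\tag{9}$$

For the one-component model with a flat prior and known variances, the variational algorithm has matrix rate of convergence

$$B^{EM}=H_{11}^{-1}H_{12}H_{22}^{-1}H_{21}=(\mathcal I+S)^{-1}S.$$

Its spectral radius is also the rate of the Gibbs sampler (Sahu and Roberts, 1999; Tan and Nott, 2014). Choose coordinates for $\beta$ in which $\mathcal I=I$ and $S=\operatorname{diag}(\kappa_l)$. The eigenvalues of $B^{EM}$ are then $\rho_l=\kappa_l/(1+\kappa_l)$.

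**Corollary 2.** *In case (B), suppose that all $\rho_l>0$. At any local maximum where the $\hat\beta_i$ and $\mu_j$ lie in $[-R,R]^p$ in these coordinates,*

$$K\le C_p'\prod_{l=1}^p\Big\{1+\frac R{\sqrt{\rho_l(1-\rho_l)}}\Big\},$$

*where $C_p'$ depends only on $p$.*

*Proof.* By (4) and (9),

$$\xi_{il}=\kappa_l^{-1/2}\hat\beta_{il}+2\kappa_l^{1/2}t_{il}.\tag{10}$$

Since $\kappa_l^{-1/2}+\kappa_l^{1/2}=\{\rho_l(1-\rho_l)\}^{-1/2}$, the $\xi_i$ lie in a box with half-widths $2R\{\rho_l(1-\rho_l)\}^{-1/2}$. Apply Theorem 1. ∎

These bounds do not depend on how the local maximum was found. In particular, they apply to every round of a greedy splitting algorithm that ends at a local maximum, however many splits have been tried.

## 6 Large samples

With unbounded data, the covering number in Theorem 1 grows with the range of the sample. The next result removes this dependence when the component parameters are bounded.

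**Theorem 2.** *Consider a local maximum with $S_i\succeq S\succ0$. Suppose that $|S^{1/2}T_j|\le B$ for all $j$ and*

$$\frac1n\sum_{i=1}^n\exp\{(4B+3)|S^{-1/2}x_i|\}\le M.$$

*Then $K\le2\{1+12(B+1)\log(4M)\}^d$.*

*Proof.* Take $S=I$ as before. Apply Lemma 2 with $T_0=0$ and with one component for each distinct $T_j$, so that $m=K$. By (5) and (6), $\|v\cdot A\|\le(B+1)|v|$.

For two units $i$ and $i_0$, put $v=x_i-x_{i_0}$. Then (4) gives

$$u_i(h)=\frac{u_{i_0}(e^{v\cdot A}h)}{\sum_jq_{i_0j}e^{T_j^Tv}},\qquad\text{and so}\qquad\|e_i\|^2\le e^{(4B+2)|v|}\|e_{i_0}\|^2.$$

At least half of the units satisfy $e^{(4B+3)|x_i|}\le2M$. Since $\sum_i\|e_i\|^2=K$, one of them has $\|e_{i_0}\|^2\le2K/n$. With $R=2\log(4M)$, it follows that

$$\sum_{|x_i|>R}\|e_i\|^2\le\frac{4MK}n\sum_{|x_i|>R}e^{(4B+2)|x_i|}\le4M^2e^{-R}K=K/4.$$

Cover the ball of radius $R$ by at most $\{1+6(B+1)R\}^d$ balls of radius $1/\{3(B+1)\}$. Let $U$ be spanned by the lines that Lemma 2 associates with their centres. If $|x_i|\le R$, then

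$$\operatorname{dist}(e_i,U)\le(e^{1/3}-1)\|e_i\|\le\|e_i\|/2.$$

So (7) gives $K-\dim U\le K/2$. ∎

**Corollary 3.** *Consider case (B) with fixed variances and all $\rho_l>0$. Suppose the prior for the $\beta_j$ is supported on a bounded set $\Theta$. Suppose also that the $\hat\beta_i$ are independent and identically distributed, with $Ee^{\lambda|\hat\beta_i|}<\infty$ for all $\lambda$. Then there is a constant $K_0$ such that, almost surely, for all large $n$ and all $k$, every local maximum has $K\le K_0$. A single $K_0$ serves for all data generated by the model with a mixing distribution on $\Theta$.*

*Proof.* The $\mu_j$ lie in the convex hull of $\Theta$, so (9) gives $|S^{-1/2}x_i|\le C(1+|\hat\beta_i|)$. Apply Theorem 2 and the strong law of large numbers. Under the model, $\hat\beta_i$ is a point of $\Theta$ plus a $N(0,\mathcal I^{-1})$ error. Its exponential moments are therefore bounded uniformly over mixing distributions. ∎

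If the true mixing distribution has infinite support, the variational fit keeps at most $K_0$ components, although the order chosen by BIC diverges (Leroux, 1992). If the model is correct and has more than $K_0$ components, the variational fit underestimates their number for all large $n$.

## 7 An example

We now show that Theorem 1 is sharp and that the parametrization matters. Let each unit have $n_0$ replicates $\beta_{z_i}+a_i+\epsilon_{ir}$ in $\mathbb R^p$, with $a_i\sim N(0,\sigma^2I)$ and $\epsilon_{ir}\sim N(0,\sigma_e^2I)$. The variances are known. Put $\tau^2=\sigma_e^2/n_0$, and choose the scale so that $\sigma^2+\tau^2=1$. Then $\mathcal I=I$ and $\hat\beta_i$ is the mean of the replicates.

For $\Omega=\omega I$, direct calculation gives

$$S=\kappa I,\qquad\kappa=\frac{(\omega-\sigma^2)^2}{\sigma^2\tau^2},\qquad\rho=\frac\kappa{1+\kappa}.$$

The rate is $\rho=\tau^2$ under centering, $\rho=\sigma^2$ under noncentering, and $\rho=0$ when $\omega=\sigma^2$.

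Give the $\beta_j$ independent $N(0,\sigma_\beta^2I)$ priors, and allow $k_n\to\infty$ components. Let $K_n$ be the number of distinct components at any global maximum of the full lower bound. We use deliberately misspecified data with no clusters.

**Theorem 3.** *Let $p\ge2$ and $R>\sqrt p$. Let the $\hat\beta_i$ be independent and uniform on the sphere of radius $R$. There are positive constants $c,C,\rho_0$, depending only on $p$ and $R$, such that the following hold almost surely.*

*(i) If $\rho=0$, then $K_n\to\infty$.*

*(ii) If $0<\rho\le\rho_0$, then $c\rho^{-(p-1)/2}\le K_n\le C\rho^{-(p-1)/2}$ for all large $n$.*

*(iii) If $\rho\ge1/2$, then $K_n\le C$ for all large $n$.*

In (ii), the covering number in Theorem 1 is itself of order $\rho^{-(p-1)/2}$, so that bound is attained up to a constant. For a fixed ratio $\sigma^2/\sigma_e^2$ and large $n_0$, noncentering selects $O(1)$ components and centering selects a number of order $n_0^{(p-1)/2}$. Under the optimal partial centering, the number diverges with $n$.

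*Proof.* Throughout, $c$ and $C$, with or without subscripts, denote positive constants depending only on $p$ and $R$.

*Step 1: reduction to mixing distributions.* At a global maximum, $q(\beta_j)=N(\mu_j,v_jI)$ with

$$v_j^{-1}=(1+\kappa)\sum_iq_{ij}+\sigma_\beta^{-2},\qquad\mu_j=v_j\sum_iq_{ij}(\hat\beta_i+\kappa t_i).$$

Hence $\max_j|\mu_j|\le(R+\kappa\max_j|\mu_j|)/(1+\kappa)$, and all $|\mu_j|\le R$. For a measure $G$ on the ball of radius $R$, define

$$f_G(y)=\sup_t\log\int\exp\{-\tfrac12|y-\theta|^2-\tfrac\kappa2|\theta-t|^2\}\,dG(\theta),\qquad F(G)=Ef_G(\hat\beta_1).$$

By (3) and (9), the lower bound maximized over the factors for $z_i$ and $\alpha_i$ is, up to a constant,

$$\sum_if_G(\hat\beta_i)-\sum_j\mathrm{KL}\{q(\beta_j)\,\|\,N(0,\sigma_\beta^2I)\},\qquad G=\sum_j\pi_je^{-(1+\kappa)pv_j/2}\delta_{\mu_j}.$$

At a global maximum, $t_i$ attains the supremum in $f_G(\hat\beta_i)$. Let $\hat G$ be this $G$ normalized to have mass one. Normalization can only increase $f_G$, and it does not change the maximizing $t$. Comparing with a fit that has $v_j=1/n$ shows that every fixed, finitely supported probability measure $G'$ on the ball satisfies

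$$\sum_if_{\hat G}(\hat\beta_i)\ge\sum_if_{G'}(\hat\beta_i)-O(\log n).\tag{11}$$

The functions $f_G$ are $2R$-Lipschitz on the ball, so $n^{-1}\sum_if_G(\hat\beta_i)\to F(G)$ uniformly in $G$, almost surely. The supremum over $t$ can be restricted to the ball, so $F$ is weakly continuous. Thus (11) gives

$$F(\hat G)\to\sup_GF(G),\tag{12}$$

where $G$ ranges over probability measures on the ball.

*Step 2: upper bounds.* For small $\kappa>0$, (10) places every $\xi_i$ within distance one of the sphere of radius $R/\sqrt\kappa$. Theorem 1 gives the upper bound in (ii).

For (iii) we have $\kappa\ge1$. Put $w(t)=\int e^{-\kappa|\theta-t|^2/2}d\hat G(\theta)$. Taking $G'=\delta_0$ in (11) gives $\log\sup w\ge-R^2/2-1$ for large $n$. Also,

$$\log w(t_i)\ge f_{\hat G}(\hat\beta_i)\ge\log\sup w-2R^2,$$

so $w(t_i)\ge c$ for every $i$. The function $w$ is $\sqrt\kappa$-Lipschitz and has integral $(2\pi/\kappa)^{p/2}$. Hence any $\kappa^{-1/2}$-separated subset of the $t_i$ has at most $C$ points. By (10), the $\xi_i$ are covered by $C$ balls of radius $R+2$, and Theorem 1 gives (iii).

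*Step 3: a continuous competitor.* It remains to show that, for small $\kappa\ge0$, measures with few atoms cannot approach the supremum in (12). With $I_\nu$ denoting the modified Bessel function, put

$$\Lambda_m(z)=\Gamma(p/2)(z/2)^{1-p/2}I_{m+p/2-1}(z),\qquad\lambda_m=\Lambda_m/\Lambda_0.$$

By the Funk–Hecke formula, $\Lambda_m(z)$ is the eigenvalue of the kernel $e^{zu^Tu'}$ on spherical harmonics of degree $m$, under the uniform probability measure on the unit sphere (Dai and Xu, 2013). We use the following standard facts (Watson, 1944):

- For $z>0$, $\Lambda_m(z)$ decreases in $m$, and $\Lambda_{m+1}(z)\le z\Lambda_m(z)/(2m+p)$.
- $\Lambda_m'(z)=(m/z)\Lambda_m(z)+\Lambda_{m+1}(z)$.
- $\Lambda_0(z)=\prod_r(1+z^2/j_r^2)$ with $j_r>0$ and $\sum_rj_r^{-2}=1/(2p)$.

For $b>0$, let $\psi(r)=\log\Lambda_0(br)-(1+\kappa)r^2/2$. The product formula shows that $\psi$ is a strongly concave function of $r^2$ on bounded intervals. When $\kappa=0$ and $b=R>\sqrt p$, it has a unique maximizer on $[0,\infty)$. This maximizer is positive and nondegenerate, and it satisfies $a=R\lambda_1(aR)<R$. For small $\kappa$, the implicit function theorem gives a nearby pair $(a,b)$ with

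$$\psi'(a)=0,\qquad b=R+\kappa a\lambda_1(ab).$$

For this pair, $\psi(a)-\psi(r)\ge c(r-a)^2$ on $[0,R]$. Let $G_0$ be uniform on the sphere of radius $a$.

Write $\zeta_G(x)=\log\int e^{\theta^Tx-(1+\kappa)|\theta|^2/2}dG(\theta)$, so that

$$f_G(y)+\tfrac12|y|^2=\sup_t\{\zeta_G(y+\kappa t)-\tfrac\kappa2|t|^2\}.$$

For $|y|=R$, put $x=by/R$ and $t_0=\nabla\zeta_{G_0}(x)$. The choice of $b$ gives $x=y+\kappa t_0$. Bound $f_{G_0}$ from below by taking $t=t_0$. Bound $f_G$ from above by expanding about $t_0$ and using $\nabla^2\zeta_G\preceq R^2I$. For $\kappa R^2\le1/2$, this gives

$$f_G(y)-f_{G_0}(y)\le\eta(x)+\kappa|\nabla\eta(x)|^2,\qquad\eta=\zeta_G-\zeta_{G_0}.\tag{13}$$

In what follows, expectations are over $x$ uniform on the sphere of radius $b$. Put $D=e^\eta-1$ and $V=\int(|\theta|-a)^2dG$. Since $\eta$ is uniformly bounded on this sphere, $\eta\le D-cD^2$ and $|\nabla\eta|\le C|\nabla D|$. Moreover,

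$$ED=\int e^{\psi(|\theta|)-\psi(a)}dG(\theta)-1\le-cV.$$

Let $\bar G$ be the radial projection of $G$ onto the sphere of radius $a$, with any mass at zero sent to a single point. Define $\bar D$ from $\bar G$ as $D$ was defined from $G$. Smoothness of the kernel gives $|D-\bar D|+|\nabla D-\nabla\bar D|\le C\sqrt V$. For small $\kappa$, the resulting errors are absorbed by the term $-cV$, and (13) yields

$$F(G)-F(G_0)\le-c_1E\bar D^2+C\kappa E|\nabla\bar D|^2.$$

*Step 4: few atoms are not enough.* Let $Y_m$ be the component of degree $m$ in the spherical harmonic expansion of $\bar G$. Then $\|Y_m\|_2^2\le Cm^{p-2}$ and

$$\bar D(x)=\sum_{m\ge1}\lambda_m(a|x|)Y_m(x/|x|).$$

Write $\lambda_m$ for $\lambda_m(ab)$. The tangential gradient of $Y_m$ has squared norm $m(m+p-2)\|Y_m\|_2^2$, and $|\lambda_m'(ab)|\le Cm\lambda_m$. By orthogonality,

$$F(G)-F(G_0)\le\sum_{m\ge1}(C_1\kappa m^2-c_1)\lambda_m^2\|Y_m\|_2^2.\tag{14}$$

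Take an integer $M$ with $C_1\kappa(3M)^2\le c_1/2$. Let $d_M\asymp M^{p-1}$ be the dimension of the space of polynomials of degree at most $M$ on the sphere.

Suppose $G$ has fewer than $d_M$ atoms. Then some such polynomial $Q$, with $\|Q\|_2=1$, vanishes on the support of $\bar G$. The function $Q^2$ has degree at most $2M$ and uniform mean one, but its mean under $\bar G$ is zero. Also $\|Q^2\|_2^2\le\|Q\|_\infty^2\le d_M$. The Cauchy–Schwarz inequality gives

$$\sum_{m=1}^{2M}\|Y_m\|_2^2\ge1/d_M.$$

For large $M$, we have $\lambda_m\le2^{-(m-2M)}\lambda_{2M}$ whenever $m\ge2M$. The terms of (14) with $2M<m\le3M$ are not positive. Therefore

$$F(G)-F(G_0)\le\lambda_{2M}^2\Big(-\frac{c_1}{2d_M}+CM^p4^{-M}\Big).$$

The right side is negative once $M$ exceeds a constant, and it does not depend on $G$. By (12), $K_n\ge d_M$ for all large $n$. When $\kappa=0$, the integer $M$ can be arbitrarily large, which proves (i). When $\kappa>0$ is small, we may take $M\asymp\kappa^{-1/2}$, which completes (ii). ∎

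The proof of (i) uses only (12). It therefore also shows that, for these bounded data, the support of the exact nonparametric maximum likelihood estimate grows without limit.

## 8 Conclusion

Treating labels and random effects as independent gives a variational mixture a finite resolution. A stationary fit with more distinct components than Theorem 1 allows is not a local maximum, whatever the data. The resolution is set by the information available on a single unit. In balanced models it is determined by the same matrix as the rate of convergence, so a reparametrization chosen for speed also changes which clusterings can be returned. Choosing $\Omega$ so that $H_{12}=0$ removes the effect, and with it the protection against misspecification in Corollary 3.

The results have some limits. They concern local maxima rather than all fixed points, and they assume that the weights are optimized without a prior. They require nonsingular $S_i$, which excludes balanced models having fewer random effects than component-specific fixed effects. We have not treated component-specific error variances. When variances are estimated, the bounds involve their fitted values. Finally, the constant $C_d$ is far too large for Theorem 1 to be used numerically, although its order is sharp.

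## References

Améndola, C. and Rodriguez, J.I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Attias, H. (1999). Inferring parameters and structure of latent variable models by variational Bayes. In *Proceedings of the 15th Conference on Uncertainty in Artificial Intelligence*, 21–30.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. In *Proceedings of the 38th International Conference on Machine Learning*.

Caprio, R., Corenflos, A. and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

Colding, T.H. and Minicozzi, W.P. (1997). Harmonic functions on manifolds. *Annals of Mathematics*, 146, 725–747.

Corduneanu, A. and Bishop, C.M. (2001). Variational Bayesian model selection for mixture distributions. In *Proceedings of the 8th International Conference on Artificial Intelligence and Statistics*, 27–34.

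Dai, F. and Xu, Y. (2013). *Approximation theory and harmonic analysis on spheres and balls*. Springer.

Gelfand, A.E., Sahu, S.K. and Carlin, B.P. (1995). Efficient parametrisations for normal linear mixed models. *Biometrika*, 82, 479–488.

Gohberg, I.C. and Krein, M.G. (1970). *Theory and applications of Volterra operators in Hilbert space*. American Mathematical Society.

Goplerud, M., Papaspiliopoulos, O. and Zanella, G. (2025). Partially factorized variational inference for high-dimensional mixed models. *Biometrika*, 112.

Kahan, W. (1975). Spectra of nearly Hermitian matrices. *Proceedings of the American Mathematical Society*, 48, 11–17.

Leroux, B.G. (1992). Consistent estimation of a mixing distribution. *Annals of Statistics*, 20, 1350–1360.

Li, P. (1997). Harmonic sections of polynomial growth. *Mathematical Research Letters*, 4, 35–44.

Lindsay, B.G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11, 86–94.

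MacKay, D.J.C. (2001). Local minima, symmetry-breaking, and model pruning in variational free energy minimization. Technical note, University of Cambridge.

McGrory, C.A. and Titterington, D.M. (2007). Variational approximations in Bayesian model selection for finite mixture distributions. *Computational Statistics and Data Analysis*, 51, 5352–5367.

Papaspiliopoulos, O., Roberts, G.O. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statistical Science*, 22, 59–73.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Sahu, S.K. and Roberts, G.O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statistics and Computing*, 9, 55–64.

Tan, L.S.L. and Nott, D.J. (2013). Variational inference for generalized linear mixed models using partially noncentered parametrizations. *Statistical Science*, 28, 168–188.

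Tan, S.L. and Nott, D.J. (2014). Variational approximation for mixtures of linear mixed models. *Journal of Computational and Graphical Statistics*, 23, 564–585. arXiv:1112.4675.

Turner, R.E. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian time series models*. Cambridge University Press.

Wang, C. and Yang, Y. (2024). Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

Watanabe, K. and Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research*, 7, 625–644.

Watson, G.N. (1944). *A treatise on the theory of Bessel functions*, 2nd edition. Cambridge University Press.
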